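\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Consistency Proof for the Nearest Subspace Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

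\begin{abstract}
The nearest subspace classifier (NSS) fits an affine subspace to each class and labels a new point by the closest fit. This paper gives a short, self-contained proof of Wang's theorem that NSS is strongly consistent. The main observation is that an error of at most $\varepsilon$ in the squared distances leaves the accuracy within a factor $e^{-2\alpha\varepsilon}$ of the optimum, where $\alpha$ is the decay rate of the class densities. The theorem is proved for the bounded data assumed by Wang and the densities used in Wang's proof. It is also shown that the statement becomes false if its hypothesis is read as an untruncated product measure.

\medskip
\noindent\textbf{Keywords:} Nearest Subspace, Classification, Consistency, Bayes Risk
\end{abstract}

\section{Introduction\label{sec:intro}}
A classifier predicts a label $Y\in\{1,\dots,K\}$ from a feature vector $X\in\R^D$. In many applications each class lies near a subspace of low dimension; images of one object under varying light are a well known case~\cite{Basri}. The nearest subspace classifier (NSS) makes direct use of this structure. It goes back to Watanabe et al.~\cite{Watanabe}, and its variants are described in~\cite{Oja}.

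The quality of a classifier $f$ is measured by its \emph{risk}
\[
R(f)=\bbP(f(X)\neq Y).
\]
A minimizer $f^*$ of the risk is a \emph{Bayes rule}, and we write $R^*=R(f^*)$. A learning method is \emph{consistent} if its risk approaches $R^*$ as the training set grows. Suitable nearest neighbor rules have this property for every distribution~\cite{Stone}, whereas parametric methods such as linear discriminant analysis need a model~\cite{Velilla}.

Wang~\cite[Theorem~1]{Wang15} gave a strong consistency theorem for NSS, for classes that are uniform along a subspace and Gaussian across it. The argument there views NSS as a plug-in rule and has three parts. It bounds the excess risk by $L^1$ distances between true and estimated densities, as in~\cite{DG}. It then passes to the limit under the integral sign, and finally appeals to the consistency of maximum likelihood estimators. A journal version~\cite{Wang17} also treats convergence rates; we have not had access to its text, and all our comments refer to~\cite{Wang15}. Huang, Qiu and Calderbank~\cite{Huang} bound the error of NSS when the subspaces are known. We know of no other proof of Wang's theorem.

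In this paper, we replace the first two parts by one pointwise inequality, and the third by a few lines of direct argument. No density is estimated, and the only limit theorem used is the strong law of large numbers. One qualification is needed. The distributional hypothesis in~\cite{Wang15} can be read with or without truncation to the ball in which that paper places its data. We prove the theorem with truncation, for all values of the parameters. Without truncation it is false. Section~\ref{sec:alg} states the algorithm and the theorem, Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:examples} gives the counterexamples.

\section{The NSS Algorithm and its Strong Consistency\label{sec:alg}}
Fix integers $1\le d<D$. A \emph{subspace} will always be an affine subspace of $\R^D$ of dimension $d$. For a subspace $L$, put $t_L(\bx)=\dist(\bx,L)^2$. Let $\cP$ be the compact set of orthogonal projection matrices of rank $d$, and let $\cB(\bu,M)$ be the closed ball with center $\bu$ and radius $M$. Until Section~\ref{sec:examples}, the data lie in a bounded Borel set $\cX\subset\R^D$.

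\subsection{The NSS Algorithm}
NSS fits each class by least squares, as in Algorithm~\ref{alg}. Any minimizer may be taken in~\eqref{eq:fit}, and ties between labels go to the smallest one. The output is arbitrary as long as some class has no samples.

\begin{algorithm}[htbp]
\caption{Nearest Subspace (NSS) Classification}
\label{alg}
\begin{algorithmic}
\REQUIRE Samples $(\bx_1,y_1),\dots,(\bx_n,y_n)$ and the dimension $d$.
\ENSURE A classifier $\hat f_n$.
\FOR{$k=1$ \TO $K$}
\STATE Let $\hat\bu_k$ be the average of the $n_k$ points with label $k$, and choose
\begin{equation}\label{eq:fit}
\hat\bP_k\in\argmin_{\bQ\in\cP}\sum_{i:\,y_i=k}\|(\bI-\bQ)(\bx_i-\hat\bu_k)\|^2 .
\end{equation}
\STATE Set $\hat t_k(\bx)=\|(\bI-\hat\bP_k)(\bx-\hat\bu_k)\|^2$.
\ENDFOR
\STATE $\hat f_n(\bx)=\argmin_k \hat t_k(\bx)$.
\end{algorithmic}
\end{algorithm}

\subsection{The Main Theorem}
The risk $R(\hat f_n)$ is computed with the training set held fixed, so it is a random variable.

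\begin{mydef}[Strong Consistency]
NSS is strongly consistent if $R(\hat f_n)\to R^*$ with probability one.
\end{mydef}

We also need the population version of~\eqref{eq:fit}. Write $\bbE_k$ for expectation given $Y=k$.

\begin{mydef}[Best Fit]
A subspace $L$ is the best fit of class $k$ if it passes through $\bbE_kX$ and $\bbE_k t_L(X)<\bbE_k t_{L'}(X)$ for every other subspace $L'$ through that point.
\end{mydef}

Class $k$ is modeled by a subspace $L_k=\bu_k+\range\bP_k$, with center $\bu_k$ and $\bP_k\in\cP$. We abbreviate $t_{L_k}$ to $t_k$.

\begin{thm}\label{thm}
NSS is strongly consistent under the following assumptions.
\begin{enumerate}
\item[(1)] The pairs $(\bx_i,y_i)$ are independent copies of $(X,Y)$.
\item[(2)] Every label has probability $1/K$.
\item[(3)] Class $k$ has density $g_k(\bx)=c\,e^{-\alpha t_k(\bx)}$ on $\cX$, where $c,\alpha>0$ do not depend on $k$, and at least one of the following holds:
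\begin{enumerate}
\item[(a)] $\cX=\cB(0,M)$, and this ball contains the discs $L_k\cap\cB(\bu_k,M)$;
\item[(b)] each $L_k$ is the best fit of its class.
\end{enumerate}
\end{enumerate}
\end{thm}

Case (a) is Wang's theorem for bounded data, as explained below. It places no restriction on $K$, $D$, $d$, $M$, the noise level or the angles between the subspaces, which may even coincide. Case (b) allows any bounded sample space and arbitrary centers.

\subsection{Discussions\label{sec:discussions}}
\paragraph{The model.} In~\cite{Wang15}, class $k$ is described as the product of the uniform measure on the disc $L_k\cap\cB(\bu_k,M)$ and a Gaussian measure in the orthogonal directions, with one decay rate $\alpha$ for all classes in the proof. This product has density
\begin{equation}\label{eq:product}
c_0\,e^{-\alpha t_k(\bx)}\,\mathbf 1_{Z_k}(\bx),\qquad Z_k=\{\bx:\|\bP_k(\bx-\bu_k)\|\le M\}.
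\end{equation}
Section~2 of that paper also makes the standing assumption that the data lie in $\cB(0,M)$. Since a Gaussian is unbounded, one must either truncate it or give up the standing assumption.

In the first reading, the discs lie in $\cB(0,M)$ and~\eqref{eq:product} is conditioned on this ball. A diameter of a disc is then a diameter of the ball, so $\bu_k=0$ and $\cB(0,M)\subset Z_k$. The indicator disappears, and the normalizing constants agree by rotational symmetry. We obtain exactly (3a), and the formula for $g_k$ is the one on which the proof in~\cite{Wang15} is based.

In the second reading, the indicator cannot be omitted, since $e^{-\alpha t_k}$ is not integrable over $\R^D$. It changes the Bayes rule, and the conclusion fails in general (Sections~\ref{sec:segments} and~\ref{sec:product}).

\paragraph{The method.} The argument in~\cite{Wang15} rests on two assertions: the formula for $g_k$, and the convergence of $(\hat\bu_k,\hat\bP_k)$ to $(\bu_k,\bP_k)$. Step~2 below needs nothing more, so it applies on every bounded sample space where these assertions hold. The rest of Section~\ref{sec:proof} proves the convergence, which does not follow from the formula alone (Section~\ref{sec:square}).

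The individual tools are classical. Lemma~\ref{lemma} is the usual compactness argument for empirical minimizers, and Step~1 is Gibbs' inequality; both ideas appear in Wald~\cite{Wald}. The loss of $2\varepsilon$ in Step~2 is the familiar estimate from empirical risk minimization~\cite[Chapter~8]{DGL}, applied here to the $K$ squared distances from a single point.

\section{Proof of Theorem~\ref{thm}\label{sec:proof}}
\subsection{Notations}
Let
\[
\varepsilon_n=\max_k\,\sup_{\bx\in\cX}|\hat t_k(\bx)-t_k(\bx)|
\]
be the largest error in a squared distance. By assumption (2), the accuracy of any classifier $f$ is
\begin{equation}\label{eq:accuracy}
1-R(f)=\frac1K\int_{\cX} g_{f(\bx)}(\bx)\,d\bx .
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}
\begin{lemma}\label{lemma}
Under assumptions (1) and (2), suppose that class $k$ has finite second moments and best fit $L$. Then, almost surely, $\hat t_k\to t_L$ uniformly on bounded sets.
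\end{lemma}

\begin{proof}
Let $\bmean$ and $\Sigma$ be the mean and covariance of the class, and write $L=\bmean+\range\bP$ with $\bP\in\cP$. By the strong law of large numbers, almost surely $\hat\bu_k\to\bmean$ and the empirical covariance $\hat\Sigma$ of the class tends to $\Sigma$. Now~\eqref{eq:fit} gives
\[
\tr\big((\bI-\hat\bP_k)\hat\Sigma\big)\le\tr\big((\bI-\bP)\hat\Sigma\big),
\]
so every limit point $\bQ$ of $\hat\bP_k$ satisfies $\tr((\bI-\bQ)\Sigma)\le\tr((\bI-\bP)\Sigma)$. This says that $\bbE_kt_{L'}(X)\le\bbE_kt_L(X)$ for $L'=\bmean+\range\bQ$, and hence $\bQ=\bP$. As $\cP$ is compact, $\hat\bP_k\to\bP$. Thus the coefficients of the quadratic polynomial $\hat t_k$ converge to those of $t_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step 1: (a) implies (b).} A disc of radius $M$ in $\cB(0,M)$ is centered at $0$. Therefore $0\in L_k$, the density $g_k$ is even, and $\bbE_kX=0$. Let $L\ne L_k$ be a subspace through $0$, and put $S=\alpha(t_L-t_k)(X)$. Since $t_L-t_k$ is a nonzero polynomial, almost surely $S\neq0$ and so $S>1-e^{-S}$. Hence
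\[
\bbE_kS>1-\bbE_ke^{-S}=c\int_{\cX}e^{-\alpha t_k}\,d\bx-c\int_{\cX}e^{-\alpha t_L}\,d\bx=0,
\]
because a rotation of the ball carries $L_k$ to $L$. Thus $L_k$ is the best fit.

\emph{Step 2: (b) implies consistency.} By Lemma~\ref{lemma}, $\varepsilon_n\to0$ almost surely. Take $\bx\in\cX$, and let $j=\hat f_n(\bx)$ and $k=f^*(\bx)$. Then
\[
t_j(\bx)\le\hat t_j(\bx)+\varepsilon_n\le\hat t_k(\bx)+\varepsilon_n\le t_k(\bx)+2\varepsilon_n,
\]
so $g_j(\bx)\ge e^{-2\alpha\varepsilon_n}g_k(\bx)$. By~\eqref{eq:accuracy}, $1-R(\hat f_n)\ge e^{-2\alpha\varepsilon_n}(1-R^*)$. Consequently
\[
0\le R(\hat f_n)-R^*\le2\alpha\varepsilon_n\to0\quad\text{a.s.}\qedhere
\]
\end{proof}

\section{Counterexamples\label{sec:examples}}
This section is not needed for Theorem~\ref{thm}. It shows that the broader readings of the statement in~\cite{Wang15} are false. Assumptions (1) and (2) remain in force, and each class has a density $g_k$ on $\R^D$ with finite second moments. We use two observations.

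First, a class with mean $\bmean$ and covariance $\Sigma=a\bP+b(\bI-\bP)$, where $\bP\in\cP$ and $a>b$, has best fit $\bmean+\range\bP$. Indeed, for $\bQ\in\cP$,
\begin{equation}\label{eq:gap}
\tr\big((\bI-\bQ)\Sigma\big)-\tr\big((\bI-\bP)\Sigma\big)
=(a-b)\big(d-\tr(\bP\bQ)\big)=\frac{a-b}{2}\|\bP-\bQ\|_F^2 .
\end{equation}

Second, suppose that the classes have pairwise distinct best fits, and let $f_0(\bx)$ be the label of the one nearest to $\bx$. Ties lie in the zero sets of nonzero polynomials, so they form a null set. By Lemma~\ref{lemma}, with probability one, $\hat f_n(\bx)$ eventually equals $f_0(\bx)$ at each remaining $\bx$. Bounded convergence, used as in~\cite[Section~5.1]{Hjort}, then gives
\begin{equation}\label{eq:limit}
R(\hat f_n)\to R(f_0)\quad\text{a.s.}
\end{equation}
In this situation NSS is strongly consistent exactly when $f_0(\bx)$ maximizes $k\mapsto g_k(\bx)$ for almost every $\bx$.

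\subsection{Two Segments\label{sec:segments}}
Let $K=D=2$, $d=1$, $\bu_1=(-4,0)$ and $\bu_2=(4,1)$. Put $X=\bu_Y+(U,W)$, where $U$ is uniform on $[-3,3]$, $W$ is standard normal, and $U,W,Y$ are independent. This is the product model~\eqref{eq:product} with $M=3$ and $\alpha=1/2$.

The sign of the first coordinate determines the label, so $R^*=0$. Since $U$ has larger variance than $W$, the best fits are the lines $x_2=0$ and $x_2=1$. By~\eqref{eq:limit},
\[
R(\hat f_n)\to\bbP(W>1/2)>0\quad\text{a.s.}
\]
The same argument applies if $W$ is conditioned on $|W|\le1$. Thus bounding the noise does not rescue the product model with arbitrary centers.

\subsection{A Square\label{sec:square}}
The density formula in assumption (3) does not suffice without (a) or (b). Take $\cX=[0,1]^2$, $L_1=\{x_2=0\}$, $L_2=\{x_1=0\}$ and $g_k=c\,e^{-\alpha t_k}$ on $\cX$, with $\alpha>6$. Within each class the coordinates are independent. The one along $L_k$ has variance $1/12$. The other has mean $m>0$ and variance at most $1/(2\alpha)<1/12$. By~\eqref{eq:gap}, the best fits are the lines $x_2=m$ and $x_1=m$.

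The Bayes rule chooses class~1 when $(x_2-x_1)(x_1+x_2)<0$, whereas $f_0$ does so when $(x_2-x_1)(x_1+x_2-2m)<0$. Thus $f_0$ chooses the strictly less likely class almost everywhere on the part of $\cX$ where $x_1+x_2<2m$, and NSS is inconsistent.

\subsection{The Untruncated Product Model\label{sec:product}}
The failure in Section~\ref{sec:segments} is typical, even for small noise and a common center.

\begin{thm}\label{thm:product}
Let the classes have the densities~\eqref{eq:product} on $\R^D$. Suppose that the $L_k$ are pairwise distinct and that $M^2/(d+2)>1/(2\alpha)$. Then NSS is strongly consistent if and only if $Z_1=\dots=Z_K$.
\end{thm}

\begin{proof}
Class $k$ has mean $\bu_k$ and covariance $\frac{M^2}{d+2}\bP_k+\frac1{2\alpha}(\bI-\bP_k)$. Its best fit is therefore $L_k$, and~\eqref{eq:limit} applies. If the cylinders $Z_k$ coincide, the nearest subspace always has the largest density, so NSS is strongly consistent.

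Suppose that they do not coincide. It is enough to find a set of positive volume on which the class chosen by $f_0$ has density zero and another class has positive density.

\emph{Case 1: $\bP_j\ne\bP_1$ for some $j$.} The two kernels are different and have equal dimension, so there is a unit vector $\bv$ with $\bP_1\bv=0$ and $\bP_j\bv\ne0$. The points $\bx=\bw+s\bv$ with $\bw\in\cB(\bu_1,M)$ all lie in $Z_1$. As $s\to\infty$, for each $k$ and uniformly in $\bw$,
\[
t_k(\bx)/s^2\to1-\|\bP_k\bv\|^2,\qquad \|\bP_k(\bx-\bu_k)\|/s\to\|\bP_k\bv\| .
\]
For large $s$, the first limit shows that $k=f_0(\bx)$ satisfies $\bP_k\bv\ne0$, and the second then shows that $\bx\notin Z_k$. So the ball $\cB(\bu_1+s\bv,M)$ is a set of the required kind.

\emph{Case 2: all $\bP_k$ equal one projection $\bP$.} Choose $j,k$ with $Z_j\ne Z_k$, so that $\bP\bu_j\ne\bP\bu_k$. Then $\bx\in Z_j\setminus Z_k$ whenever $\bP\bx$ lies in a certain nonempty open subset of $\range\bP$. The points $(\bI-\bP)\bu_i$ are distinct because the $L_i$ are, so $f_0(\bx)=k$ whenever $(\bI-\bP)\bx$ is close enough to $(\bI-\bP)\bu_k$. The two conditions concern complementary coordinates, and they hold together on a nonempty open set.
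\end{proof}

\section{Conclusion}
For bounded data with the densities used in~\cite{Wang15}, the strong consistency of NSS follows from two facts. The fitted squared distances converge uniformly, and the excess risk is at most $2\alpha$ times their error. No proof can extend the statement to all untruncated product measures. For distinct subspaces and noise variance below the variance along the discs, Theorem~\ref{thm:product} shows that it survives only when the discs are orthogonal translates of one another. We have not classified the untruncated model for repeated subspaces or larger noise.

\begin{thebibliography}{99}

\bibitem{Basri}
R.~Basri and D.~W. Jacobs.
Lambertian reflectance and linear subspaces.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 25:218--233, 2003.

\bibitem{DG}
L.~Devroye and L.~Gy\"orfi.
\emph{Nonparametric Density Estimation: The $L_1$ View}.
Wiley, 1985.

\bibitem{DGL}
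L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem{Hjort}
N.~L. Hjort.
Notes on the theory of statistical symbol recognition.
arXiv:2606.11726.

\bibitem{Huang}
J.~Huang, Q.~Qiu and R.~Calderbank.
The role of principal angles in subspace classification.
arXiv:1507.04230, 2015.

\bibitem{Oja}
E.~Oja.
\emph{Subspace Methods of Pattern Recognition}.
Research Studies Press, 1983.

\bibitem{Stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem{Velilla}
S.~Velilla and A.~Hern\'andez.
On the consistency properties of linear and quadratic discriminant analyses.
\emph{J. Multivariate Anal.}, 96:219--236, 2005.

\bibitem{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.}, 20:595--601, 1949.

\bibitem{Wang15}
Y.~Wang.
Consistency analysis of nearest subspace classifier.
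arXiv:1501.06060, 2015.

\bibitem{Wang17}
Y.~Wang.
Consistency and convergence rate for nearest subspace classifier.
\emph{Inf. Inference}, 6:41--57, 2017.

\bibitem{Watanabe}
S.~Watanabe, P.~F. Lambert, C.~A. Kulikowski, J.~L. Buxton and R.~Walker.
Evaluation and selection of variables in pattern recognition.
In \emph{Computer and Information Sciences II}, pages 91--122. Academic Press, 1967.

\end{thebibliography}
\end{document}
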